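\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\usepackage[colorlinks,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Span}{\operatorname{Span}}

\begin{document}

\title[Long-run acceleration of ASHBM]{On the long-run acceleration of adaptive stochastic heavy ball momentum for solving linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The adaptive stochastic heavy ball momentum (ASHBM) method of Zeng, Han, Su, and Xie solves consistent linear systems without any tuning. Its convergence theorem, however, guarantees a priori only the rate of the method without momentum, which is at best $1-1/\kappa$ for a problem of condition number $\kappa$. We prove that the unmodified method is accelerated along its entire infinite run, with a fixed sketch size and no restarts, whenever the sampling noise is small and spread over many directions. The result applies to Gaussian sketches, including sketches with far fewer columns than the rank of the matrix, and to minibatch row sampling. For Gaussian sketches and a matrix of at least polylogarithmic effective rank, the bound on the number of iterations per digit of accuracy falls to $O(\sqrt{\kappa}+r/s_1)$ as the sketch grows, where $r$ is the rank and $s_1$ the stable rank. We show that both terms are necessary if the initial momentum is arbitrary. The proof uses a quantity that the noiseless iteration conserves and that the sampling noise keeps bounded.
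\end{abstract}

\keywords{Linear systems, sketching, adaptive momentum, acceleration, conjugate gradient}
\subjclass[2020]{65F10, 68W20, 90C25}
\maketitle

\section{Introduction}

Randomized iterative methods, such as the randomized Kaczmarz method \cite{SV}, work with a small random sketch of a linear system at each step. Their steps are cheap, but ill-conditioned systems require many of them. Heavy ball momentum \cite{Pol} can reduce this number, although good values of its parameters usually depend on singular values that are not available. Zeng, Han, Su, and Xie \cite{ZHSX} removed the need for such information with their adaptive stochastic heavy ball momentum (ASHBM) method. This paper studies how much acceleration that method delivers.

Let
\begin{equation}\label{LS}
Ax=b,\qquad A\in\mathbb{R}^{m\times n},\quad b\in\mathbb{R}^m,
\end{equation}
be consistent. At iteration $k$, ASHBM draws a random matrix $S_k$ with $m$ rows and sets
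\begin{equation}\label{ASHBM}
x^{k+1}=x^k-\alpha_kA^\top S_kS_k^\top(Ax^k-b)+\beta_k(x^k-x^{k-1}).
\end{equation}
The pair $(\alpha_k,\beta_k)$ minimizes the new error $E_{k+1}:=\|x^{k+1}-A^\dagger b\|^2$, and it can be computed without knowing $A^\dagger b$. The main theorem of \cite[Theorem 4.2]{ZHSX} has the form
\begin{equation}\label{old}
\E\left[E_{k+1}\mid x^0,\dots,x^k\right]\le(1-\gamma_k)(1-\rho_0)E_k .
\end{equation}
Here $1-\rho_0$ is the factor obtained without momentum, and $\gamma_k\ge0$ is an infimum over all possible sketches that depends on the iterates and may vanish. For Gaussian sketches and for row sampling one has $\rho_0\le1/\kappa$, where $\kappa=\sigma_{\max}^2(A)/\sigma_{\min}^2(A)$. Thus, however large the sketch is, the a priori guarantee in \eqref{old} is no better than order $\kappa\log(1/\epsilon)$ iterations for relative error $\epsilon$.

\subsection{Our contributions}

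We leave the iteration \eqref{ASHBM} unchanged. Let $r$ be the rank of $A$, and put $s_1=\|A\|_F^2/\|A\|^2$ and $s_2=\|A^\top A\|_F^2/\|A\|^4$.

\begin{itemize}
\item[1.] Under a condition on the sampling noise (Assumption \ref{ass}), we prove that with high probability
\[
E_k\le\exp(1-k/T)E_0\qquad\text{simultaneously for all }k\ge0,
\]
where $T$ is explicit and does not depend on the iterates (Theorem \ref{main}). The same rate holds asymptotically with probability one, and we also bound $\E[E_k]$. The sketch size depends neither on the accuracy nor on the number of iterations.

\item[2.] We verify the condition for Gaussian sketches with $q\ge Cs_1^2/s_2$ columns when $s_2\ge C\log^3(4\kappa q)$ (Corollary \ref{gauss}). For example, if a fixed fraction of the singular values are comparable to the largest one, or if they decay like $1/i$ after a plateau, then
\[
T\le C\big(\sqrt\kappa+\kappa\sqrt{s_1/q}\big).
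\]
This improves the guarantee in \eqref{old} by a factor of order $\min\{\sqrt{q/s_1},\sqrt\kappa\}$, and in the second case $q$ may be much smaller than $r$. Corollary \ref{rows} treats minibatch row sampling.

\item[3.] For large Gaussian sketches the bound becomes $T\le C(\sqrt\kappa+r/s_1)$, whatever the shape of the spectrum. After a delay, it holds for every initial momentum, and in this form it is optimal up to a constant (Theorem \ref{lower}). In particular, arbitrarily weak sampling noise can sustain a rate much slower than that of the conjugate gradient (CG) method.
\end{itemize}

Our condition does not cover single-row sampling, for which \eqref{old} remains the available bound. For intermediate sketch sizes our upper and lower bounds do not match.

\subsection{Related work}

\subsubsection{Adaptive momentum}
The minimal error principle of \cite{ZHSX} has been extended to Bregman--Kaczmarz methods \cite{LW}, to inconsistent systems \cite{ZHSX2}, and to longer memories \cite{SHX,SQHX}. These works compare each step with a step without momentum. To our knowledge, they give no a priori rate with a better order of dependence on $\kappa$. Garg and Derezi\'nski \cite[Section 2]{GD} also point out that the gain in \eqref{old} is not quantified.

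\subsubsection{Momentum with prescribed parameters}
Loizou and Richt\'arik \cite{LR} proved linear convergence in mean square for constant parameters, without acceleration. For row sampling, Bollapragada, Chen, and Ward \cite{BCW} obtained the rate $1-1/\sqrt\kappa$ with batches of size of order $s_1\kappa^{3/2}\log n$ and parameters computed from the extreme singular values. Garg and Derezi\'nski \cite{GD} obtained the complexity $s_1\kappa/q+\sqrt{s_1\kappa}$, up to logarithms, for every batch size $q$. Their bound needs fewer assumptions than ours and is better for small batches, but it levels off at $\sqrt{s_1\kappa}$. Both analyses rely on the error being a product of independent random matrices applied to a fixed vector. This is not the case for ASHBM, whose parameters depend on the current sketch and on the past.

\subsubsection{Perturbed CG methods}
With a fixed sketch, ASHBM is a CG method \cite[Section 5]{ZHSX}. The long-run behavior of CG is sensitive to perturbations. A wrong initial direction destroys finite termination \cite{CW,Pow}, and a variable preconditioner can reduce CG to the speed of steepest descent \cite{KL}. The idea of using only the orthogonality of consecutive vectors comes from the rounding error analysis of CG; see \cite{Gre,ST}. The conserved quantity in Lemma \ref{invariant} is similar in form to the integrals of the discrete systems of Moser and Veselov \cite{MV}.

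\subsection{Organization}
Section 2 states the sampling assumption and collects some tools. Section 3 introduces the conserved quantity and shows that the method is fast while this quantity is bounded. Section 4 shows that the noise keeps it bounded and proves the main theorem. Section 5 treats two sampling rules, Section 6 gives the lower bound, and Section 7 concludes.

\section{Notation and Preliminaries}

\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean and the spectral norm. The letters $C$ and $c$ denote positive absolute constants that may change from line to line, and $X\asymp Y$ means $cY\le X\le CY$. As in \cite{ZHSX}, we assume that $\E[SS^\top]$ is finite and positive definite. Set
\[
M_S=A^\top SS^\top A,\qquad M=\E[M_S],\qquad \|y\|_M^2=y^\top My .
\]
These matrices are regarded as operators on $\cR=\operatorname{Range}(A^\top)$, which has dimension $r$. On this space $M$ is positive definite, with extreme eigenvalues $\mu\le L$. We put
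\[
\kappa=\frac L\mu,\qquad s_1=\frac{\tr M}{L},\qquad s_2=\frac{\tr M^2}{L^2},\qquad d=\frac{s_1^2}{s_2},\qquad d_\lambda=\tr\big(M(M+\lambda I)^{-1}\big).
\]
Then $s_2\le s_1\le d\le r$, and $s_1/2\le d_\lambda\le r$ for $0<\lambda\le L$. This notation agrees with the introduction when $M$ is a multiple of $A^\top A$.

\subsection{The method and the sampling noise}
Let $x^{-1},x^0\in\cR$ and $e^k=x^k-A^\dagger b$. At iteration $k$, independent copies of $S$ are drawn until $M_{S_k}e^k\ne0$. The iterate $x^{k+1}$ is the orthogonal projection of $A^\dagger b$ onto $x^k+\Span\{M_{S_k}e^k,\,x^k-x^{k-1}\}$. If $e^k=0$, the method stops and all later errors are zero.

The \emph{standard start} $x^{-1}=x^0$ gives Algorithm 3 of \cite{ZHSX}. More generally, we call a start \emph{admissible} if $x^0-x^{-1}\perp e^0$. Every iteration produces an admissible pair, whatever sketch it uses.

The update does not change when $M_S$ is multiplied by a positive number. We therefore measure the noise at $x\in\cR\setminus\{0\}$ by
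\[
\xi=\xi_S(x):=\|x\|_M\left(\frac{M_Sx}{x^\top M_Sx}-\frac{Mx}{x^\top Mx}\right).
\]
Note that $\xi\perp x$. In the following assumption, $c_0$ is a small and $C_0$ a large absolute constant. They are fixed in Sections 3 and 4.

\begin{assumption}\label{ass}
There are $\lambda\in[\mu,L]$, $\nu,\delta>0$, and $p\ge\max\{1,\log(4\kappa L/\nu)\}$ such that the following holds with $\tau=c_0\nu/(pL)$. For each nonzero $x\in\cR$ and each subspace $\cV\subseteq\cR$ of dimension at most five, there is an event $\cG$, depending measurably on $(x,\cV)$, with $\PP(\cG^c)\le(2\kappa)^{-C_0p}$, on which $M_Sx\neq0$ and
\begin{itemize}
\item[(a)] $\nu/2\le\|\xi\|^2\le\nu$ and $\xi^\top(M+\lambda I)^{-1}\xi\le\delta$;
\item[(b)] $(\xi^\top y)^2\le\tau\|y\|_M^2$ and $|\E[\xi^\top y\mid\cG]|\le\tau\|y\|_M$ for all $y\in\cV$;
\item[(c)] $(\xi^\top y)^2\le(c_0\lambda/L)\|y\|_M^2$ for all $y\in\cV+\Span\{\xi\}$.
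\end{itemize}
\end{assumption}

Condition (a) records the size of the noise. Condition (b) says that a fixed direction sees only a small part of it, and (c) says that its relative size is at most of order $\sqrt{\lambda/L}$. The algorithm uses none of these parameters.

Redrawing $S$ until $M_Sx\ne0$ amounts to conditioning on an event that contains $\cG$. This does not change the law of $S$ given $\cG$, and it does not increase $\PP(\cG^c)$.

\subsection{Some useful lemmas}
We use two standard facts. Hoeffding's lemma states that $\E\exp(X)\le\exp(\E X+\ell^2/2)$ if $|X|\le\ell$. Ville's inequality states that $\PP(\sup_kW_k\ge t)\le\E[W_0]/t$ for a nonnegative supermartingale $(W_k)$. The next lemma is needed only in Section 5.

\begin{lemma}\label{conc}
Let $t\ge1$. Each of the following bounds fails with probability at most $\exp(-t)$.
\begin{itemize}
\item[(i)] If $Z\sim N(0,\Sigma)$, then $\big|\|Z\|-\sqrt{\tr\Sigma}\big|\le C\sqrt{t\|\Sigma\|}$.
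\item[(ii)] If $Z$ has covariance $\Sigma$ and is a sum of independent centered vectors of norm at most $\ell$, then $\big|\|Z\|-\sqrt{\tr\Sigma}\big|\le\frac1{20}\sqrt{\tr\Sigma}+C\big(\sqrt{t\|\Sigma\|}+t\ell\big)$.
\end{itemize}
\end{lemma}

\begin{proof}
With $\E\|Z\|$ in place of $\sqrt{\tr\Sigma}$, part (i) is Gaussian concentration \cite{BLM}. With the same replacement, part (ii) is Talagrand's inequality in the two-sided form of Massart \cite{Mas}, which allows any fixed positive number in place of $1/20$. Integrating these tail bounds compares $\E\|Z\|$ with $(\E\|Z\|^2)^{1/2}=\sqrt{\tr\Sigma}$ and gives the stated forms.
\end{proof}

\section{A conserved quantity}

In Sections 3 and 4, Assumption \ref{ass} is in force, $c_0$ is sufficiently small, and the constants $C$ do not depend on $c_0$ or $C_0$. Replacing $S$ by $\lambda^{-1/2}S$ divides $\mu,L,\nu,\lambda$ by $\lambda$ and leaves $\delta$, $\tau$, and the iterates unchanged. Hence we may assume that $\lambda=1$. By (a) we may also replace $\delta$ by $\min\{\delta,\nu\}$. Taking $y=\xi$ in (c) gives $\|\xi\|^2\le c_0$. With $\varepsilon:=c_0/p$ we therefore have
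\begin{equation}\label{norm}
\mu\le1\le L\le\kappa,\qquad \frac{\nu}{4L}\le\delta\le\nu\le2c_0,\qquad \tau L=\varepsilon\nu\le c_0 .
\end{equation}

Let $R=(I+M)^{-1}$ and $G=MR=I-R$. For $e,y\in\cR$ define
\[
a(e)=e^\top Ge,\qquad [y]_e^2=a(e)\,y^\top Ry+(e^\top Ry)^2,
\]
\[
K(e,y)=a(e)\,y^\top Ry+\big(e^\top Ry-\tfrac12\big)^2=[y]_e^2-e^\top Ry+\tfrac14 .
\]
The triangle inequality gives
\begin{equation}\label{tri}
\big|\sqrt{K(e,y)}-[y]_e\big|\le\tfrac12,\qquad \big|\sqrt{K(e,y)}-\sqrt{K(e,y')}\big|\le[y-y']_e .
\end{equation}
If $y\perp e$, then $(e^\top Ry)^2=(e^\top Gy)^2\le a(e)\,y^\top Gy$, and so
\begin{equation}\label{perp}
[y]_e^2\le a(e)\|y\|^2 .
\end{equation}

\begin{lemma}\label{invariant}
Let $e\ne0$ and $F=\|e\|_M^2$.
\begin{itemize}
\item[(i)] If $y^\top e=0$, then $K(e,\,y+Me/F)=K(e,y)$.
\item[(ii)] If $y^\top e=1$, then $K(e-y/\|y\|^2,\,y)=K(e,y)$.
\end{itemize}
\end{lemma}

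\begin{proof}
Write $a=a(e)$, $s=y^\top Ry$, and $\pi=e^\top Ry$, so that $K(e,y)=as+(\pi-\frac12)^2$.

(i) Put $w=a/F$. Since $y^\top Ge=-\pi$ and $MRM=M-G$, the new values of $\pi$ and $s$ are $\pi+w$ and $s+(1-2\pi-w)/F$. Thus $as$ changes by $w(1-2\pi-w)$, and $(\pi-\frac12)^2$ changes by the opposite amount.

(ii) Put $\Delta=\|y\|^{-2}$. Since $e^\top Gy=1-\pi$ and $y^\top Gy=\Delta^{-1}-s$, the new values of $\pi$ and $a$ are $\pi-\Delta s$ and $a+\Delta(2\pi-1-\Delta s)$. The two changes cancel again.
\end{proof}

\subsection{One iteration}
Fix an iteration $k$ with $e:=e^k\neq0$. Let $u$ be a unit vector along $x^k-x^{k-1}$, or $u=0$ if $x^k=x^{k-1}$. Then $u\perp e$. Put $Q=I-uu^\top$ and
\[
F=\|e\|_M^2,\qquad a=a(e),\qquad h=-\frac{u^\top Me}{F}\,u,
\]
\[
w=\frac aF,\qquad z=\frac{[u]_e^2}{a},\qquad \pi=e^\top Rh,\qquad K=K(e,h).
\]
A subscript $+$ denotes the same quantity at the next iteration, and a subscript $i$ its value at iteration $i$. By \eqref{tri}, \eqref{perp}, and $(u^\top Me)^2\le LF$,
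\begin{equation}\label{basic}
\frac1{2L}\le w\le1,\qquad u^\top Ru\le z\le1,\qquad [h]_e^2\le Lwz,\qquad K\le\tfrac94L .
\end{equation}

Let $\xi=\xi_{S_k}(e)$, and define
\[
\bar v=\frac{QMe}{F}=h+\frac{Me}{F},\qquad \eta=\frac{Q\xi}{\sqrt F},\qquad v=\bar v+\eta=\frac{QM_{S_k}e}{e^\top M_{S_k}e},\qquad \Delta=\frac1{\|v\|^2}.
\]
Then $\bar v^\top e=v^\top e=1$, and the projection that defines the method is
\begin{equation}\label{step}
e_+=e-\Delta v,\qquad \|e\|^2=\|e_+\|^2+\Delta,\qquad u_+=\pm\sqrt\Delta\,v .
\end{equation}
If $e_+\ne0$, substituting $\Delta v=e-e_+$ in the definition of $h_+$ yields
\begin{equation}\label{zeta}
h_+=(1-\zeta)v,\qquad \zeta:=\frac{e^\top Me_+}{F_+}=-\frac{\sqrt F\,\xi^\top e_+}{F_+},
\end{equation}
where the last equality holds because $e_+\perp M_{S_k}e$. By Lemma \ref{invariant},
\[
K(e,\bar v)=K,\qquad K':=K(e,v)=K(e_+,v).
\]
In particular, $K_+=K$ when $\xi=0$. We also record that
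\begin{equation}\label{pi}
\pi':=e_+^\top Rv=\pi+w+e^\top R\eta-u_+^\top Ru_+,\qquad \pi_+=(1-\zeta)\pi' .
\end{equation}

Let $\cG$ be the event of Assumption \ref{ass} for $x=e$ and $\cV=\Span\{e,u,Me,Re,Ru\}$. This space contains $\bar v$ and $R\bar v$, because $RMe=e-Re$. We call the iteration \emph{good} if $\cG$ occurs, and \emph{bad} otherwise. On $\cG$ we have $(u^\top\xi)^2\le\tau L=\varepsilon\nu$. Together with $F\|\bar v\|^2\le L$ and \eqref{perp}, this gives
\begin{equation}\label{eta}
\frac\nu4\le F\|\eta\|^2\le\nu,\qquad \frac F\Delta\le3L,\qquad [\eta]_e^2\le\nu w .
\end{equation}

\begin{lemma}\label{onestep}
There is a vector $y_1\in\cV$, determined by $(e,u)$, such that
\begin{equation}\label{y1}
K'=K+y_1^\top\xi+[\eta]_e^2,\qquad \|y_1\|_M^2\le CKw(1+Lz).
\end{equation}
If the iteration is good and $e_+\neq0$, then, with $\varsigma=w+z+w_++z_+$,
\begin{equation}\label{small}
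|K'-K|+|K_+-K|\le C\sqrt{c_0}\,\varsigma\sqrt{1+K},\qquad \pi_+\ge\pi+w-z_+-C\sqrt{c_0}\,\varsigma .
\end{equation}
In this case the numbers $1+K$, $1+K'$, and $1+K_+$ are within a factor of two of each other.
\end{lemma}

\begin{proof}
Expanding $K(e,\bar v+\eta)$ gives the identity in \eqref{y1} with
\[
y_1=\frac{2Qy_0}{\sqrt F},\qquad y_0=aR\bar v+\big(e^\top R\bar v-\tfrac12\big)Re .
\]
We have $\|R\bar v\|_M^2\le\bar v^\top R\bar v$ and $\|Re\|_M^2\le a$, so $\|y_0\|_M^2\le2aK$. The Cauchy--Schwarz inequality gives $(y_0^\top u)^2\le K[u]_e^2=Kaz$. Since $\|u\|_M^2\le L$, the bound on $y_1$ follows.

Now let the iteration be good. By (b),
\[
(y_1^\top\xi)^2\le CK\tau w(1+Lz),\qquad (e^\top R\eta)^2\le 2\tau w(1+Lz).
\]
By \eqref{basic} and \eqref{norm}, $\tau w(1+Lz)\le\tau Lw(2w+z)\le2c_0\varsigma^2$. Next, $e_+$ lies in $\cV+\Span\{\xi\}$, so (c) and \eqref{zeta} give $\zeta^2\le c_0F/(LF_+)$. Hence, by \eqref{eta},
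\[
[\zeta v]_{e_+}^2=\frac{\zeta^2a_+z_+}{\Delta}\le3c_0w_+z_+\le 3c_0\varsigma^2 .
\]
Both $|\sqrt{K_+}-\sqrt{K'}|$ and $|\zeta\pi'|$ are at most $[\zeta v]_{e_+}$. Inserting these estimates and $[\eta]_e^2\le2c_0w$ in \eqref{y1} and \eqref{pi} proves \eqref{small}. The last assertion follows from $\varsigma\le4$.
\end{proof}

\subsection{Progress along a trajectory}
Set $K_*=5000$, $\hat w=w/(1+K)$, and $\hat z=z/(1+K)$. Let $B_k$ be the number of bad iterations $i<k$, let $N_k$ be the number of $i<k$ with $K_i\ge K_*$, and let
\[
\Gamma_k=1+\mu^{-1}\log(E_0/E_k).
\]
The next result is deterministic. It shows that the good iterations with $K<K_*$ reduce $\log E_k$ by at least $c\mu/\sqrt L$ on average, up to a correction for the bad iterations.

\begin{prop}\label{path}
There is an absolute constant $C_1\geq 1$ such that, whenever $E_k>0$,
\[
\sum_{i<k}\hat w_i\le C_1(\Gamma_k+B_k),\qquad k-N_k\le C_1\sqrt L\,(\Gamma_k+B_k).
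\]
\end{prop}

\begin{proof}
Let $\phi=\pi/(1+K)$. Since $|\pi|\le\sqrt K+\frac12$, we have $|\phi|\le1$. For a good iteration, Lemma \ref{onestep} gives
\[
\phi_+-\phi=\frac{\pi_+-\pi}{1+K}+\frac{\pi_+(K-K_+)}{(1+K)(1+K_+)}\ge\frac{w-z_+-C\sqrt{c_0}\,\varsigma}{1+K},
\]
and therefore
\begin{equation}\label{tele}
\tfrac34\hat w-\tfrac14\hat w_+\le\phi_+-\phi+\hat z+3\hat z_+ .
\end{equation}
For a bad iteration, \eqref{tele} holds after adding $3$ to its right-hand side.

Let $g=\mu^{-1}\log(\|e\|^2/\|e_+\|^2)$. By \eqref{step} and $\mu\le1$, we have $g\ge\frac12\min\{1,\Delta/(\mu\|e_+\|^2)\}$. Both $a$ and $a_+$ are at least $\mu\|e_+\|^2/2$, so
\[
\min\{1,\Delta/a\}\le4g,\qquad \min\{1,\Delta/a_+\}\le4g .
\]
For a good iteration, $z_+=(\Delta/a_+)[v]_{e_+}^2\le C(1+K_+)\Delta/a_+$. Since always $\hat z_+\le1$, this gives $\hat z_+\le Cg$. Summing \eqref{tele} and using $\sum_{i<k}g_i=\Gamma_k-1$ proves the first inequality.

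For a good iteration we also have $4wg\ge\min\{w,\Delta/F\}\ge1/(3L)$, and so $w+g\ge1/\sqrt{3L}$. Consequently
\[
k-N_k\le B_k+\sqrt{3L}\sum_{i<k}\big((1+K_*)\hat w_i+g_i\big),
\]
and the second inequality follows from the first.
\end{proof}

\section{Acceleration along the whole run}

\subsection{Damping by the sampling noise}
Lemma \ref{onestep} alone would allow $K$ to drift to large values during a long run. The next lemma prevents this. The reason is that $\zeta$ contains a positive term proportional to $\|\eta\|^2$, which shrinks the momentum and outweighs the fluctuations when the noise is spread out. Define
\[
D=\nu wz,\qquad U=1+K+\frac D{16},\qquad \rho=\frac{p\nu}{256L}.
\]

\begin{lemma}\label{damp}
If $K\ge9$, then $e_+\neq0$ on $\cG$ and, conditionally on the past,
\[
\E\big[(U_+/U)^p\mid\cG\big]\le\exp(4p\delta\hat w-2\rho).
\]
\end{lemma}

\begin{proof}
All estimates below hold on $\cG$. By \eqref{tri} and \eqref{eta}, $|\sqrt{K'}-\sqrt K|\le\frac12$. Since $K(0,v)=K(e,0)=\frac14$, neither $e_+$ nor $u$ is zero. In particular, $z\ge1/(2L)$. Put
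\[
J=[v]_{e_+}^2,\qquad H=2J-\pi'=2K'+\pi'-\tfrac12,\qquad \omega=\frac{\nu\Delta}{F_+}.
\]
Then $|\sqrt J-\sqrt K|\le1$, so $J\ge4$ and $J\asymp K$. As $|\pi'|\le\sqrt J$, we have $H\ge\frac32J$. Moreover, $\omega J=D_+\le\nu$, so $\omega\le c_0$. By \eqref{zeta},
\begin{equation}\label{Kplus}
K_+=K'-\zeta H+\zeta^2J .
\end{equation}

\emph{Step 1: splitting $\zeta$.} We claim that there is $y_2\in\cV$, determined by $(e,u)$, for which $\zeta=\zeta_0+y_2^\top\xi$ with
\begin{equation}\label{split}
\frac\omega8\le\zeta_0\le2\omega,\qquad \tau\|y_2\|_M^2\le C\varepsilon\omega,\qquad |y_2^\top\xi|\,\frac{\|\eta\|}{\|\bar v\|}\le C\sqrt\varepsilon\,\omega .
\end{equation}
Let $\bar\Delta=\|\bar v\|^{-2}$, $\bar e=e-\bar\Delta\bar v\in\cV$, and $\bar F=\|\bar e\|_M^2$. Since $Qv=v$,
\[
e^\top Me_+=F-F\Delta\,\bar v^\top v=F\Delta\big(\|\eta\|^2+\eta^\top\bar v\big).
\]
The same computation with $\eta=0$ gives $e^\top M\bar e=0$, and so $F+\bar F=\|\bar\Delta\bar v\|_M^2\le L\bar\Delta$. Using $\xi\perp e$, we obtain
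\[
\zeta=\omega\Big(\frac{F\|\eta\|^2}{\nu}+X\Big),\qquad X=-\frac{\sqrt F\,\xi^\top\bar e}{\nu\bar\Delta}.
\]
By (b), $|X|\le\sqrt\varepsilon\,\theta$, where $\theta:=\sqrt{F\bar F}/(\bar\Delta\sqrt{L\nu})$ is determined by $(e,u)$. If $\theta\le10$, then \eqref{eta} shows that \eqref{split} holds with $y_2=0$.

Suppose that $\theta>10$. Then $\|\eta\|^2/\|\bar v\|^2\le\nu\bar\Delta/F\le\theta^{-2}$, so $|\Delta/\bar\Delta-1|\le C/\theta$ and $\Delta\asymp\bar\Delta$, with $\Delta\le2\bar\Delta$. The identity $\|\Delta v-\bar\Delta\bar v\|^2=\Delta\bar\Delta\|\eta\|^2$ gives
\[
\|e_+-\bar e\|_M^2\le2L\nu\bar\Delta^2/F=2\bar F/\theta^2 .
\]
Hence $\bar\omega:=\nu\bar\Delta/\bar F$ satisfies $|\omega-\bar\omega|\le C\omega/\theta$. Choose $y_2=-\sqrt F\,\bar e/\bar F$, so that $y_2^\top\xi=\bar\omega X$. The first bound in \eqref{split} follows from \eqref{eta} and $|(\omega-\bar\omega)X|\le C\sqrt\varepsilon\,\omega$. The second follows from $\tau\|y_2\|_M^2=\tau F/\bar F\le\tau L\bar\Delta/\bar F=\varepsilon\bar\omega$. The third follows from $|X|\,\|\eta\|/\|\bar v\|\le\sqrt\varepsilon$.

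\emph{Step 2: the change in $U$.} Let $\bar H=2K+\bar e^\top R\bar v-\frac12$, which is the value of $H$ for $\eta=0$. Since $K(\bar e,\bar v)=K$, we have $|\bar H|\le3K$. The unit vectors along $v$ and $\bar v$ are at distance at most $2\|\eta\|/\|\bar v\|$. Thus \eqref{tri} and \eqref{pi} give
\[
|H-\bar H|\le C\sqrt K\,[\eta]_e+4\|\eta\|/\|\bar v\| .
\]
By \eqref{split} and (b), $(y_2^\top\xi)^2\le C\varepsilon\omega$. Since $\omega K\asymp\omega J=D_+$, it follows that
\[
\zeta_0H\ge\tfrac3{16}D_+,\qquad \zeta^2J\le Cc_0D_+,\qquad |(H-\bar H)\,y_2^\top\xi|\le[\eta]_e^2+C\sqrt\varepsilon\,D_+ .
\]
Put $y=y_1-\bar Hy_2$. This vector lies in $\cV$ and is determined by $(e,u)$. From \eqref{y1} and \eqref{Kplus} we get
\[
K_+-K\le y^\top\xi+2[\eta]_e^2-\tfrac18D_+ .
\]
As $z\ge1/(2L)$, we have $\tau w(1+Lz)\le3\varepsilon D$. By (a) and (b),
\[
[\eta]_e^2\le\frac2F\big([\xi]_e^2+(u^\top\xi)^2[u]_e^2\big)\le2\delta w+2\tau w(1+Lz)\le2\delta w+6\varepsilon D .
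\]
Let $D_*=D+\inf_{\cG}D_+$, which is determined by $(e,u)$. The last two displays, together with the bounds on $y_1$ and $y_2$, yield
\begin{equation}\label{drift}
U_+-U\le y^\top\xi+4\delta w-\frac{D_*}{32},\qquad \tau\|y\|_M^2\le C\varepsilon UD_* .
\end{equation}

\emph{Step 3: averaging.} By \eqref{basic} and $K\ge9$,
\[
D\ge\frac\nu L\big(\sqrt K-\tfrac12\big)^2\ge\frac{\nu U}{2L}.
\]
Hence $\tau U\le2\varepsilon D$, and \eqref{drift} gives $\tau\|y\|_M\le C\varepsilon D_*$. We now use $(U_+/U)^p\le\exp(p(U_+-U)/U)$, condition (b), and Hoeffding's lemma:
\begin{align*}
\log\E\big[(U_+/U)^p\mid\cG\big]
&\le\frac pU\Big(4\delta w-\frac{D_*}{32}+\tau\|y\|_M+\frac{p\tau\|y\|_M^2}{2U}\Big)\\
&\le\frac pU\Big(4\delta w-\frac{D_*}{64}\Big)\le4p\delta\hat w-\frac{p\nu}{128L}.
\end{align*}
The second inequality holds because $\varepsilon\le p\varepsilon=c_0$ is small.
\end{proof}

\subsection{Convergence analysis}
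We state the main theorem in the original scaling.

\begin{theorem}\label{main}
Let \eqref{LS} be consistent, let Assumption \ref{ass} hold, and put
\[
T=C\Big(\frac{\sqrt{\lambda L}}{\mu}+\frac{\kappa\lambda\delta}{\nu}\Big),
\]
where $C$ is a sufficiently large absolute constant. Then ASHBM with the standard start satisfies, for every $k\ge0$,
\begin{equation}\label{tail}
\PP\Big(E_j>\exp(1-j/T)E_0\ \text{ for some }j\ge k\Big)\le2\exp\Big(-p-\frac{cp\nu k}{L}\Big).
\end{equation}
In particular, $\limsup_{k\to\infty}k^{-1}\log E_k\le-1/T$ almost surely, and
\[
\E[E_k]\le\Big(\exp(1-k/T)+2\exp(-p-cp\nu k/L)\Big)E_0 .
\]
For an arbitrary admissible start, the same statements hold with the factor $2$ replaced by $2\kappa^p$.
\end{theorem}

\begin{proof}
We work with $\lambda=1$. Let $\Psi=1+(U/200)^p$, and set $\Psi=0$ once the error is zero. By \eqref{basic}, $U\le4L$. Hence $\Psi\le2\kappa^p$ and $\hat w\ge1/(8L^2)$.

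We first bound the change of $\Psi$ in one iteration, conditionally on the past. If $K<9$, then Lemma \ref{onestep} gives $U_+\le21$ on $\cG$ unless $e_+=0$, so $\Psi_+\le1+\exp(-2p)$ on $\cG$. If $K\ge9$, then Lemma \ref{damp} gives
\[
\E[\Psi_+\mid\cG]\le\exp(4p\delta\hat w)\big(1+(\Psi-1)\exp(-2\rho)\big).
\]
If moreover $K\ge K_*$, then $\Psi-1\ge\exp(3p)\ge\exp(\rho)$, and the last factor is at most $\Psi\exp(-\rho)$.

Put $C_2=6C_1+3$, and fix $C_0$ so large that $(2\kappa)^{-C_0p}\cdot2\kappa^p\exp(C_2p)\le\exp(-2p)$ for all $p,\kappa\geq1$. In all cases we obtain
\[
\E\big[\Psi_+\exp(C_2p\,\mathbf 1_{\cG^c})\big]\le\Psi\exp\big(4p\delta\hat w-\rho\mathbf 1_{\{K\ge K_*\}}\big)+2\exp(-2p).
\]
The first term on the right is at least $1$. By \eqref{norm} and the lower bound on $p$, the second is at most $\nu^2/(8L^4)\le\delta\hat w$. Therefore
\[
W_k=\Psi_k\exp\Big(C_2pB_k+\rho N_k-5p\delta\sum_{i<k}\hat w_i\Big)
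\]
is a nonnegative supermartingale, where $W_k=0$ if $E_k=0$. Since $\rho\sqrt L\le p$ and $\delta\le1$, Proposition \ref{path} shows that, whenever $E_k>0$,
\begin{equation}\label{logW}
\log W_k\ge\log\Psi_k+3pB_k+\rho\max\{0,\,k-C_1\sqrt L\,\Gamma_k\}-5C_1p\delta\Gamma_k .
\end{equation}

Let $T_0=4C_1\sqrt L+20C_1p\delta/\rho$, so that $T_0/\mu\le T$. Suppose that $E_j>\exp(1-j/T)E_0$ for some $j\ge k$. As $\mu\le1$, this implies $\Gamma_j<j/T_0$, and \eqref{logW} gives
\[
\log W_j\ge\rho j/2 .
\]
Furthermore, $j>C_1\sqrt L\,\Gamma_j$, so Proposition \ref{path} forces $N_j\ge1$ or $B_j\ge1$. In either case some $i\le j$ has $\log\Psi_i+3pB_i\ge3p$. Since $\Gamma_i\le\Gamma_j$,
\begin{equation}\label{first}
\log W_i\ge3p-5C_1p\delta\Gamma_j\ge3p-\rho j/4 .
\end{equation}
Averaging the last two bounds with weights $\frac23$ and $\frac13$ gives $\sup_i\log W_i\ge p+\rho k/4$. By Ville's inequality, this event has probability at most $W_0\exp(-p-\rho k/4)$.

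For the standard start $K_0=\frac14$ and $D_0=0$, so $W_0\le2$. For any admissible start $W_0\le2\kappa^p$. This proves \eqref{tail} and its variant. Letting $k\to\infty$ gives the almost sure rate. The bound in expectation follows from \eqref{tail} and $E_k\le E_0$.
\end{proof}

\begin{remark}\label{transient}
From the standard start, the second term of $T$ matters only after the error has fallen by a certain factor. Indeed, if $\Gamma_j<\min\{j/(C_1\sqrt L),\,1/(5C_1\delta)\}$, then the first inequality in \eqref{first} still applies and gives $\log W_i\ge2p$. In the original scaling it follows that, with probability at least $1-2\exp(-2p)$,
\[
E_k\le\exp\Big(1-c\min\Big\{\frac{k\mu}{\sqrt{\lambda L}},\,\frac{\mu}{\lambda\delta}\Big\}\Big)E_0\qquad\text{for all }k\ge0 .
\]
\end{remark}

\section{Two sampling rules}

From now on $c_0$ and $C_0\geq3$ are fixed, and $C$ may depend on them. In this section we put $t=(C_0+3)p\log(2\kappa)$, so that $8\exp(-t)\le(2\kappa)^{-C_0p}$. Since $\xi_S(x)$ does not change when $x$ is multiplied by a positive number, we assume that $\|x\|_M=1$.

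\subsection{Gaussian sketches}
Let $S\in\mathbb{R}^{m\times q}$ have independent $N(0,1/q)$ entries, so that $M=A^\top A$.

\begin{corollary}\label{gauss}
Let $p\ge\log(4\kappa q)$, and suppose that $s_2\ge Cp^2\log(2\kappa)$ and $q\ge Cd$. Then Theorem \ref{main} holds with $\nu/L=3s_1/(2q)$, $\lambda=\max\{\mu,CLd/q\}$, and
\[
T\le C\Big(\sqrt\kappa+\kappa\sqrt{\frac dq}+\frac\lambda\mu\cdot\frac{d_\lambda}{s_1}\Big).
\]
In particular, $T\le C(\sqrt\kappa+r/s_1)$ if $q\ge Cd\kappa$.
\end{corollary}

\begin{proof}
The vector $Ax$ has unit length, and $S^\top Ax$ is independent of $(I-Axx^\top A^\top)S$. Hence
\begin{equation}\label{law}
\xi=\frac{A^\top(I-Axx^\top A^\top)SS^\top Ax}{\|S^\top Ax\|^2}=\frac{Z}{\sqrt Y},
\end{equation}
where $Y=q\|S^\top Ax\|^2\sim\chi^2_q$ and $Z\sim N(0,M-Mxx^\top M)$ are independent. For each fixed matrix $J$ we have $\|JMx\|\le\|JM^{1/2}\|$. Lemma \ref{conc}(i) therefore shows that, with probability at least $1-\exp(-t)$,
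\[
\big|\|JZ\|-\|JM^{1/2}\|_F\big|\le C\sqrt t\,\|JM^{1/2}\| .
\]
We use four choices of $J$: the matrices $I$, $M^{1/2}$, and $(M+\lambda I)^{-1/2}$, and a matrix whose rows form an $M$-orthonormal basis of $\cV+M\cV$. Let $\cG$ be the event that these four bounds hold and that $|Y/q-1|\le1/20$. The numbers $s_1,s_2,d_\lambda,q$ all exceed a large multiple of $t$. Thus $\PP(\cG^c)\le5\exp(-t)$, and on $\cG$
\[
\frac\nu2\le\|\xi\|^2\le\nu,\qquad \|\xi\|_M^2\ge\frac{L^2s_2}{2q},\qquad \xi^\top(M+\lambda I)^{-1}\xi\le\frac{Cd_\lambda}{q}=:\delta,
\]
\[
(\xi^\top y)^2\le\tau'\|y\|_M^2\quad\text{for all }y\in\cV+M\cV,\qquad \tau':=Ct/q .
\]
This proves (a). The event $\cG$ is invariant under $Z\mapsto-Z$, so $\E[\xi\mid\cG]=0$. Also $\tau'\le\tau$, because $s_1\ge Cpt$. This proves (b).

For (c), write $\xi=\xi_0+\xi_1$, where $\xi_0$ is the $M$-orthogonal projection of $\xi$ onto $\cV$. From $\|\xi_0\|_M^2=\xi^\top M\xi_0\le\sqrt{\tau'}L\|\xi_0\|_M$ we get $\|\xi_0\|_M\le\sqrt{\tau'}L$. It follows that
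\[
\|\xi_1\|_M^2\ge\frac{L^2s_2}{4q},\qquad |\xi^\top\xi_1|\le\nu+\tau'L\le2\nu .
\]
Splitting $y\in\cV+\Span\{\xi\}$ along $\cV$ and $\xi_1$, we obtain
\[
(\xi^\top y)^2\le\Big(\tau'+\frac{(\xi^\top\xi_1)^2}{\|\xi_1\|_M^2}\Big)\|y\|_M^2\le\frac{Cd}{q}\|y\|_M^2 .
\]
Thus (c) holds for the stated $\lambda$, and $\lambda\le L$ because $q\ge Cd$. Substituting $\lambda,\nu,\delta$ in Theorem \ref{main} gives the bound on $T$.
\end{proof}

\begin{remark}
If $d\asymp s_1$ and $d_\lambda\le Cs_1\sqrt{L/\lambda}$, the bound reduces to
\[
T\le C\big(\sqrt\kappa+\kappa\sqrt{s_1/q}\big),
\]
whereas the a priori part of \eqref{old} gives at best order $\kappa$. Both conditions hold if $s_2\asymp r$. They also hold if the nonzero singular values satisfy $\sigma_i\asymp\sigma_1\min\{1,s/i\}$ for some $1\le s\le r$. In that case $s_1\asymp s_2\asymp s$, so the speed-up begins at $q\asymp s$, even when every $M_S$ has rank much smaller than $r$.
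\end{remark}

\subsection{Minibatch row sampling}
Assume that $A$ has no zero row. Let $\varphi$ equal $A_{i,:}^\top/\|A_{i,:}\|$ with probability $\|A_{i,:}\|^2/\|A\|_F^2$. A minibatch of $q$ independent copies corresponds to
\[
M_S=\frac1q\sum_{j=1}^q\varphi_j\varphi_j^\top,\qquad M=\frac{A^\top A}{\|A\|_F^2},\qquad L=\frac1{s_1}.
\]
This is an averaged block Kaczmarz step \cite{Nec}. Define the coherence and the kurtosis of the rows by
\[
\chi=\max_\varphi\varphi^\top M^{-1}\varphi\ge r,\qquad m_4=\max_{\|y\|_M=1}\E(\varphi^\top y)^4 .
\]

\begin{corollary}\label{rows}
Let $p\ge\log(4\kappa q)$, and suppose that $s_1\ge Cm_4p^2\log(2\kappa)$ and $q\ge Cp^3\log^2(2\kappa)\chi^2/s_1$. Then Theorem \ref{main} holds with $\nu/L=3s_1/(2q)$ and
\[
T\le C\Big(\sqrt\kappa+\kappa\sqrt{\frac\chi q}+\frac{\chi}{s_1}\Big(1+\frac{\kappa\chi}{q}\Big)\Big).
\]
\end{corollary}

\begin{proof}
We have $\xi=Z/f$, where
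\[
f=\frac1q\sum_j(\varphi_j^\top x)^2,\qquad Z=\frac1q\sum_jZ_j,\qquad Z_j=(\varphi_j^\top x)(I-Mxx^\top)\varphi_j .
\]
The $Z_j$ are independent and centered. Since $I-M^{1/2}xx^\top M^{1/2}$ is an orthogonal projector,
\[
\|M^{-1/2}Z_j\|\le\chi,\qquad \E\|M^{-1/2}Z_j\|^2\le\chi,\qquad \E(Z_j^\top y)^2\le m_4\|y\|_M^2 .
\]
Because $\|\varphi_j\|=1$, the triangle inequality also gives $\big|(\E\|Z_j\|^2)^{1/2}-1\big|\le\sqrt{m_4L}$, which is small.

Put $\tau'=C(m_4t/q+\chi^2t^2/q^2)$. With sufficiently large constants in the hypotheses, $\tau'\le\tau/10$. We apply Lemma \ref{conc}(ii) to $f-1$, to $Z$, to $M^{-1/2}Z$, and to $JZ$, where the rows of $J$ form an $M$-orthonormal basis of $\cV$. This gives an event $\cG$ with $\PP(\cG^c)\le4\exp(-t)$ on which
\[
|f-1|\le\sqrt{\tau'},\qquad \frac\nu2\le\|\xi\|^2\le\nu,\qquad \xi^\top M^{-1}\xi\le\frac{C\chi}q,
\]
and $(Z^\top y)^2\le\tau'\|y\|_M^2$ for all $y\in\cV$. Hence (a) and (c) hold with $\delta=C\chi/q$ and $\lambda=\max\{\mu,CL\chi/q\}\le L$, and so does the first part of (b).

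For the second part of (b), note that $\E Z=0$ and $\chi\PP(\cG^c)\le\chi\exp(-2p)\le1/q\le\tau'$. For $y\in\cV$ it follows that
\[
\big|\E[\xi^\top y\,\mathbf 1_\cG]\big|\le\E\big[|Z^\top y|\,|f^{-1}-1|\,\mathbf 1_\cG\big]+\E\big[|Z^\top y|\,\mathbf 1_{\cG^c}\big]\le3\tau'\|y\|_M .
\]
Dividing by $\PP(\cG)\ge\frac12$ establishes Assumption \ref{ass}, and Theorem \ref{main} applies.
\end{proof}

\begin{remark}
If $\chi\asymp s_1$, Corollary \ref{rows} gives $T\le C\sqrt\kappa$ for batches of size of order $s_1\kappa=\|A\|_F^2/\sigma_{\min}^2(A)$, up to logarithms. Small values of $\chi$ and $m_4$ are compatible with any spectrum. For instance, if the rows are the vectors $\Sigma^{1/2}\upsilon$, where $\Sigma$ is positive definite and diagonal and $\upsilon$ runs over a four-wise independent family of sign vectors, then $\chi=n$ and $m_4\le3$.
\end{remark}

\section{A lower bound}

The term $r/s_1$ in Corollary \ref{gauss} does not decrease as the sketch grows, and it has no counterpart in the theory of CG. We show that it cannot be removed from a bound that covers all admissible starts.

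\begin{theorem}\label{lower}
Let $\kappa\ge C$, $1\le t\le c\kappa$, and $0<\zeta\le c$. There is a number $\varrho\ge c(\sqrt\kappa+t+\zeta\kappa)$ with the following property. For each large $q$ there are a diagonal matrix $A$ and an admissible start for the system $Ax=0$, such that $A^\top A$ has condition number $\kappa$,
\[
s_2\asymp s_1\asymp\zeta q,\qquad r/s_1\asymp t,
\]
and ASHBM with Gaussian sketches of size $q$ satisfies $E_k/E_0\to(1+1/\varrho)^{-k}$ in probability as $q\to\infty$, for every fixed $k$.
\end{theorem}

\begin{proof}
We construct a state that the iteration reproduces up to scaling. The notation below is local to this proof. Let $\lambda_1=1$, $\lambda_2=\kappa$, and $\theta=1-\zeta$. For $\phi_1\in[\kappa^{-1/2}/10,\,1/4]$ and $\phi_2=1-\phi_1$, define
\[
F=\Big(\phi_1+\frac{\phi_2}\kappa\Big)^{-1},\qquad a_i=\frac{F\phi_i}{\lambda_i},\qquad \pi_i=\frac{a_i-\phi_i}{1+\theta},\qquad z_i=\phi_i-\zeta\pi_i,
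\]
\[
\varrho=\frac{(\kappa-1)\pi_1}{\theta F}=\frac{(\kappa-1)^2\phi_1\phi_2}{\kappa\theta(1+\theta)},\qquad X_i=a_i\varrho z_i-\pi_i^2,\qquad \delta_i=\frac{(1-\theta^2)X_i}{\phi_i}.
\]
Then $a_1+a_2=z_1+z_2=1$, $\pi_1+\pi_2=0$, and $a_i=2\pi_i+z_i$.

We first choose $\phi_1$. For large $\kappa$ and small $\zeta$, the following relations hold on the whole interval with relative error at most one percent:
\[
a_1\approx1,\qquad \pi_1\approx\frac{\phi_2}2,\qquad \varrho\approx\frac{\kappa\phi_1\phi_2}2,\qquad a_2\varrho\approx\frac{\phi_2^2}2,\qquad z_2\approx\phi_2 .
\]
As $\phi_2\ge3/4$, we get $\pi_1\ge1/3$, $X_2\asymp1$, and $\delta_2\asymp\zeta$. At the left endpoint $X_1<0$, and at the right endpoint $X_1\asymp\kappa$. By continuity, some $\phi_1$ gives $\delta_1=t\delta_2$. For this value $X_1>0$, so $z_1>0$ and $\phi_1>\zeta/3$. Also $t\asymp X_1/\phi_1\le\varrho$. Since $\varrho\asymp\kappa\phi_1$, we conclude that $\varrho\ge c(\sqrt\kappa+t+\zeta\kappa)$.

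Let $M=A^\top A$ have the eigenvalue $\lambda_i$ with multiplicity $\lceil\delta_iq\rceil$. The claims on $s_1$, $s_2$, and $r$ follow. Write $y_{(i)}$ for the component of $y$ in the $i$-th eigenspace. As $X_i>0$, there are vectors $e$ and $y$ with
\begin{equation}\label{state}
\|e_{(i)}\|^2=a_i,\qquad e_{(i)}^\top y_{(i)}=\pi_i,\qquad \|y_{(i)}\|^2=\varrho z_i\qquad(i=1,2).
\end{equation}
They are orthogonal, so $x^0=e$ and $x^{-1}=e+y$ form an admissible start.

We now follow one iteration \eqref{step}. Here $\|e\|_M^2=F$, and the definition of $\varrho$ gives $h=\theta y$. Thus $v=\theta y+Me/F+Q\xi/\sqrt F$. By \eqref{law}, $\|\xi_{(i)}\|^2\to\lambda_i\delta_i$ in probability, and the inner product of $\xi$ with any bounded vector determined by the past tends to zero in probability. Using $\lambda_i/F=\phi_i/a_i$ and $2\theta\pi_i+\phi_i=a_i-\zeta\pi_i$, we find
\[
e_{(i)}^\top v_{(i)}\to\theta\pi_i+\phi_i=\pi_i+z_i,
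\]
\[
\|v_{(i)}\|^2\to\theta^2\varrho z_i+\frac{\phi_i}{a_i}\big(a_i-\zeta\pi_i+\delta_i\big)=(\varrho+1)z_i .
\]
Therefore $\Delta\to1/(\varrho+1)$, and $e_+=e-\Delta v$ satisfies
\[
\|(e_+)_{(i)}\|^2\to a_i-\frac{2\pi_i+z_i}{\varrho+1}=\frac{\varrho}{\varrho+1}a_i,\qquad (e_+)_{(i)}^\top v_{(i)}\to\pi_i .
\]
If we multiply $e_+$ and divide $v$ by $\sqrt{1+1/\varrho}$, the new pair satisfies \eqref{state} in the limit. The iteration is homogeneous in the error and depends only on the direction of the momentum. Moreover, the computation above needs \eqref{state} only as a limit in probability. The theorem follows by induction on $k$.
\end{proof}

\begin{remark}
For large $q$, Corollary \ref{gauss} applies to these matrices with $p=\log(4\kappa q)$. Its failure probability for admissible starts is at most $2\exp(-p)$ once $k\ge C\zeta^{-1}\log\kappa$, and this threshold does not depend on $q$. Letting first $q\to\infty$ and then $k\to\infty$ shows that the conclusion cannot hold with any fixed $T<\varrho$. So the worst case value of $T$ is at least
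\[
c\Big(\sqrt\kappa+\frac r{s_1}+\frac{\kappa s_1}{q}\Big).
\]
For $\zeta\le c/\kappa$, this matches the upper bound $C(\sqrt\kappa+r/s_1)$.
\end{remark}

\section{Concluding remarks}

We have shown that ASHBM, without tuning or restarts, converges at an explicit accelerated rate for all iterations when its sampling noise is small and spread over many directions. The noise perturbs a conserved quantity of the CG recurrence, and it also supplies the damping that keeps this quantity bounded. For large Gaussian sketches and arbitrary initial momentum, the resulting bound $\sqrt\kappa+r/s_1$ has the optimal order.

Three questions remain open. First, for intermediate sketch sizes our upper bound contains $\kappa\sqrt{d/q}$, while the lower bound contains $\kappa s_1/q$. Second, the lower bound uses a nonzero initial momentum, and we have not proved that the term $r/s_1$ is needed from the standard start. By Remark \ref{transient}, for $q\ge Cd\kappa$ it can appear only after the error has dropped by a factor $\exp(-cq/r)$. Third, we do not know whether the long-run acceleration persists for matrices of bounded stable rank.

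\begin{thebibliography}{99}

\bibitem{BCW} R. Bollapragada, T. Chen, and R. Ward. On the fast convergence of minibatch heavy ball momentum. arXiv:2206.07553.

\bibitem{BLM} S. Boucheron, G. Lugosi, and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{CW} H. Crowder and P. Wolfe. Linear convergence of the conjugate gradient method. \emph{IBM J. Res. Develop.}, 16:431--433, 1972.

\bibitem{GD} S. Garg and M. Derezi\'nski. Perfect parallelization in mini-batch SGD with classical momentum acceleration. arXiv:2605.18609, 2026.

\bibitem{Gre} A. Greenbaum. Behavior of slightly perturbed Lanczos and conjugate-gradient recurrences. \emph{Linear Algebra Appl.}, 113:7--63, 1989.

\bibitem{KL} A. V. Knyazev and I. Lashuk. Steepest descent and conjugate gradient methods with variable preconditioning. \emph{SIAM J. Matrix Anal. Appl.}, 29:1267--1280, 2007.

\bibitem{LR} N. Loizou and P. Richt\'arik. Momentum and stochastic momentum for stochastic gradient, Newton, proximal point and subspace descent methods. \emph{Comput. Optim. Appl.}, 77:653--710, 2020.

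\bibitem{LW} D. A. Lorenz and M. Winkler. Minimal error momentum Bregman-Kaczmarz. arXiv:2307.15435.

\bibitem{Mas} P. Massart. About the constants in Talagrand's concentration inequalities for empirical processes. \emph{Ann. Probab.}, 28:863--884, 2000.

\bibitem{MV} J. Moser and A. P. Veselov. Discrete versions of some classical integrable systems and factorization of matrix polynomials. \emph{Comm. Math. Phys.}, 139:217--243, 1991.

\bibitem{Nec} I. Necoara. Faster randomized block Kaczmarz algorithms. \emph{SIAM J. Matrix Anal. Appl.}, 40:1425--1452, 2019.

\bibitem{Pol} B. T. Polyak. Some methods of speeding up the convergence of iteration methods. \emph{USSR Comput. Math. Math. Phys.}, 4(5):1--17, 1964.

\bibitem{Pow} M. J. D. Powell. Some convergence properties of the conjugate gradient method. \emph{Math. Programming}, 11:42--49, 1976.

\bibitem{ST} Z. Strako\v{s} and P. Tich\'y. On error estimation in the conjugate gradient method and why it works in finite precision computations. \emph{Electron. Trans. Numer. Anal.}, 13:56--80, 2002.

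\bibitem{SV} T. Strohmer and R. Vershynin. A randomized Kaczmarz algorithm with exponential convergence. \emph{J. Fourier Anal. Appl.}, 15:262--278, 2009.

\bibitem{SHX} Y. Sun, D. Han, and J. Xie. Connecting randomized iterative methods with Krylov subspaces. arXiv:2505.20602, 2025.

\bibitem{SQHX} Y. Sun, H.-D. Qi, D. Han, and J. Xie. On subspace-constrained preconditioning for randomized iterative methods. arXiv:2605.29304, 2026.

\bibitem{ZHSX} Y. Zeng, D. Han, Y. Su, and J. Xie. On adaptive stochastic heavy ball momentum for solving linear systems. \emph{SIAM J. Matrix Anal. Appl.}, 45, 2024. arXiv:2305.05482.

\bibitem{ZHSX2} Y. Zeng, D. Han, Y. Su, and J. Xie. On adaptive stochastic extended iterative methods for solving least squares. arXiv:2405.19044, 2024.

\end{thebibliography}

\end{document}
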